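\documentclass[envcountsame,envcountsect,runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tf}{\mathbf{f}}
\newcommand{\tst}{\mathbf{s}}
\newcommand{\tc}{\mathbf{c}}
\newcommand{\ty}{\mathbf{t}}
\newcommand{\PF}{\textup{($\mathbf{F}$)}}
\newcommand{\PS}{\textup{($\mathbf{S}$)}}
\newcommand{\PC}{\textup{($\mathbf{C}$)}}
\newcommand{\Act}{\operatorname{Act}}
\newcommand{\view}{\operatorname{view}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Id}{\mathrm{Id}}

\title{The Price of Hidden Information in\\ Responsibility Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
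\titlerunning{The Price of Hidden Information in Responsibility Allocation}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Who is responsible for an outcome depends on who knew what. Baier, Funke, and Majumdar model this by game trees of imperfect information in which coalitions pool their observations. We ask how much expressive power the hidden information adds. We treat their three notions: forward responsibility, causal backward responsibility, and strategic backward responsibility, the last evaluated at the coalition's own information sets. For each notion, a tree with $N$ states can be replaced by a tree of perfect information, with chance moves and $N^{O(\log N)}$ states, that has the same responsible coalitions and hence the same responsibility values. This bound is optimal. Reproducing the responsible coalitions can require $N^{\Omega(\log N)}$ states, already for games with a common clock, one chance move, and some players who only observe. We also determine, up to a quasi-polynomial, the size of the smallest tree with a prescribed family of responsible coalitions.
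\end{abstract}

\section{Introduction}\label{sec:intro}

Knowledge is a central ingredient of \emph{responsibility}. An operator who cannot see a danger may be unable to avert it, and a witness who sees it may have no means to intervene, although the two together could have prevented the accident. A formal model of responsibility should be able to express such situations.

We work in the model of Baier, Funke, and Majumdar \cite{BFM21}. An interaction is a game tree of imperfect information whose leaves record whether an event $E$ occurs. A coalition pools the observations of its members, and it is responsible if it is a minimal coalition able to avoid $E$. This ability is assessed for the game as a whole (\emph{forward} responsibility), along a given play (\emph{strategic backward} responsibility), or against given strategies of the others (\emph{causal backward} responsibility). The Shapley value then turns the responsible coalitions into individual shares.

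In this paper, we ask what hidden information contributes to this model. \emph{How large must a game of perfect information be in order to hold exactly the same coalitions responsible?} Revealing everything does not work, since it absolves the witness in the situation above. For one fixed coalition there is no difficulty, as one can play on the tree of its observations. But we need a single tree for all $2^n$ coalitions of $n$ players, each of which has its own information sets, and this tree does not know which coalition is being assessed. Treating the coalitions one at a time leads to exponential size.

The answer is quasi-polynomial, and it is the same for all three notions. (For strategic backward responsibility, we take the decisive state to be controlled by the coalition; see Section~\ref{sec:prelim}.) Every game with $N$ states can be replaced by a game of perfect information, possibly with chance moves, that has $N^{O(\log N)}$ states and the same responsible coalitions (Theorem~\ref{thm:upper}). The new game replays the old one in public, but it allows chance to rewrite the past logarithmically often. A rewriting can be challenged by players who would have noticed it.

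Our main technical result is that this cannot be improved: reproducing the responsible coalitions can require $N^{\Omega(\log N)}$ states (Theorem~\ref{thm:lower}). The games that show this have a common clock and a single chance move, and they use witnesses, that is, players with only one action. We show that a small substitute of perfect information would let two parties solve a triangular linear system with too little communication.

Finally, we determine, up to a quasi-polynomial, how many states are needed for a prescribed family of responsible coalitions (Theorem~\ref{thm:char}). For the backward notions this is governed by monotone formula depth. Forward responsibility is subject to one further combinatorial obstruction. For instance, a game whose forward responsible coalitions are $m$ disjoint pairs has $2^{\Omega(m)}$ states, whatever its information sets are.

\medskip
\noindent\textbf{Other related work.}
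Responsibility based on the Shapley value has been studied on game graphs of perfect information, with a focus on computing the values \cite{Mascle21,Baier24,BKL24}. Naumov and Tao \cite{NT25} study responsibility gaps with and without perfect information. We are not aware of earlier bounds on the size of a game tree with prescribed responsible coalitions. Our lower bound uses the correspondence between formulas and protocols \cite{KW90} and the simulation method of communication complexity \cite{RM99,GLMWZ16,GPW17,CFKMP19}. Section~\ref{sec:comparison} compares our results with other ways of removing imperfect information.

\section{Preliminaries}\label{sec:prelim}

We recall the setting of \cite{BFM21}. Logarithms are to base $2$.

A \emph{game} $\G$ is a finite rooted tree whose $|\G|$ vertices are called \emph{states}. Each leaf is labeled $E$ or $\neg E$. Every other state is controlled by one of the players $1,\dots,n$ or by Nature, and its successors correspond to its \emph{actions}. Nature takes each of her actions with positive probability. The states of each controller are partitioned into \emph{information sets} $I$, whose states share an action set $\Act(I)$. Players have perfect recall. A game has \emph{perfect information} if all information sets are singletons; it may still contain states of Nature. It has a \emph{common clock} if the states of each information set lie at the same depth. A \emph{play} is a path from the root to a leaf.

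\begin{definition}[Views]
The \emph{view} $\view_C(s)$ of a coalition $C$ at a state $s$ is the word of pairs $(I,a)$ that lists, in order, the information set and the action of each move made by a member of $C$ on the path to $s$.
\end{definition}

Since $C$ pools its observations, it confuses two of its states exactly if they have the same view and lie in the same information set of $\G$. These are the information sets of $C$ in the game $\G_C$ of \cite{BFM21}. A \emph{strategy} of $C$ is therefore a map $\tau$ with $\tau(w,I)\in\Act(I)$ for words $w$ and information sets $I$ of members of $C$. A word \emph{follows} $\tau$ if $a=\tau(w,I)$ for each of its prefixes $w(I,a)$. A path from the root follows $\tau$ if the view at its end does. Coalitions gain nothing from randomizing in the next definition, because fixing actions of positive probability only removes plays.

\begin{definition}[Responsibility \cite{BFM21}]
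An \emph{$\tf$-instance} is a game. An \emph{$\tst$-instance} is a game with a play $\rho$ that ends in $E$. A \emph{$\tc$-instance} also specifies a profile $\sigma$ of behavioral strategies under which $\rho$ has positive probability. According to the type of the instance, consider the following property of a coalition $C$.
\begin{description}
\item[\PF] For some $\tau$, every play that follows $\tau$ ends in $\neg E$.
\item[\PS] For some $\tau$ and some state $s$ on $\rho$ controlled by $C$, the path to $s$ follows $\tau$, and every play that follows $\tau$ and visits the information set of $s$ in $\G_C$ ends in $\neg E$.
\item[\PC] For some $\tau$, a play ends in $\neg E$ whenever it follows $\tau$, agrees with Nature's choices on $\rho$, and the players outside $C$ take only actions of positive probability under $\sigma$.
\end{description}
The minimal coalitions with the respective property are \emph{responsible}.
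\end{definition}

In \PC, Nature is unconstrained at information sets that $\rho$ does not visit. The wording of \PS\ in \cite{BFM21} does not say who controls $s$. As \PS\ is meant to express what $C$ knows, we require that $C$ does. Under perfect information this makes no difference, since either reading is equivalent to
\begin{equation}\label{eq:S}
\text{$C$ controls a state on $\rho$ with a successor off $\rho$ from which it can force $\neg E$.}
\end{equation}
To obtain \eqref{eq:S}, follow $\rho$ to the first state at which it departs from $\tau$.

All three properties pass to supersets. A larger coalition can read off $\view_C$ from its own view and imitate $C$, while its other members follow $\rho$ up to $s$ in the case of \PS\ and take actions of positive probability under $\sigma$ in the case of \PC. Thus an instance \emph{induces} a monotone function $g$, where $g(C)=1$ if $C$ has the relevant property and $g(C)=0$ otherwise. Two instances have the same responsible coalitions if and only if they induce the same function. In that case they also have the same \emph{responsibility values}, which are the Shapley values of $g$.

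\begin{example}[Witness and operator]\label{ex:running}
Nature tosses a coin. Player 1 sees the result but has only one action. Player 2 then guesses the result without seeing it, and $E$ is a wrong guess. The only forward responsible coalition is $\{1,2\}$, so both players have value $1/2$. If we make all information sets singletons, player 2 alone is responsible.
\end{example}

For a non-constant monotone function $g$, let $D(g)$ be the least depth of a formula that computes $g$ from the variables $[i\in C]$ with binary gates $\wedge$ and $\vee$.

\begin{theorem}[Karchmer and Wigderson \cite{KW90}]\label{thm:KW}
Suppose that Alice holds a set $C$ with $g(C)=1$ and Bob holds a set $C'$ with $g(C')=0$. Then $D(g)$ is the least worst-case number of bits in a deterministic protocol whose transcript determines an element of $C\setminus C'$.
\end{theorem}

\section{Eliminating hidden information}\label{sec:upper}

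Throughout this section, fix an instance whose game $\G$ has $N\geq 2$ states. Players who control no state can be ignored, so we assume $n\leq N$.

\subsection{Lost views}

We first describe the three properties in a common language. In a $\tc$-instance, an action of a player is a \emph{default} action if it has positive probability under $\sigma$, and $Z$ is the set of $E$-leaves whose plays agree with Nature's choices on $\rho$. In the other instances, all actions are default actions and $Z$ is the set of all $E$-leaves. Let $\dev(s)$ be the set of players who take a non-default action on the path to $s$, and put $Z_C=\{\ell\in Z\mid \dev(\ell)\subseteq C\}$.

\begin{definition}[Lost words]
The words that are \emph{lost} for $C$ are generated by two rules.
\begin{description}
\item[\textup{(L1)}] If $\ell\in Z_C$, then $\view_C(\ell)$ is lost.
\item[\textup{(L2)}] If $I$ is an information set of a member of $C$ and $w(I,a)$ is lost for all $a\in\Act(I)$, then $w$ is lost.
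\end{description}
A state is \emph{lost} for $C$ if its view is lost, and \emph{safe} for $C$ otherwise.
\end{definition}

\begin{lemma}[Responsibility and safe states]\label{lem:safe}
A coalition $C$ has property \PF, respectively \PC, if and only if the root is safe for $C$. It has property \PS\ if and only if it controls a state on $\rho$ with a successor that is safe for $C$.
\end{lemma}

\begin{proof}
We claim that a view $w$ is not lost if and only if $w$ follows some $\tau$ such that no word $\view_C(\ell)$ with $\ell\in Z_C$ both extends $w$ and follows $\tau$.

Suppose that $w$ is not lost. Define $\tau$ on the proper prefixes of $w$ so that $w$ follows it. If $w'$ extends $w$ and is not lost, then by (L2) we can choose $a=\tau(w',I)$ such that $w'(I,a)$ is not lost. Then no extension of $w$ that follows $\tau$ is lost, which suffices by (L1). Conversely, suppose that $w$ is lost and follows $\tau$. Either $w$ arises from (L1), or some word $w(I,\tau(w,I))$ is lost by a shorter derivation. Induction yields a leaf in $Z_C$ whose view extends $w$ and follows $\tau$.

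For \PF\ and \PC, apply the claim to the empty word. For \PS, let $s\in I$ have view $w$. The plays that follow $\tau$ and visit the information set of $s$ in $\G_C$ are those whose views follow $\tau$ and extend $w(I,\tau(w,I))$. Apply the claim to the words $w(I,a)$, which are the views of the successors of $s$. \qed
\end{proof}

Let $\mu(w)$ be the number of leaves $\ell\in Z_C$ such that $\view_C(\ell)$ extends $w$. Every lost word satisfies $1\leq\mu(w)\leq N$.

\begin{lemma}[Heavy and light leaves]\label{lem:heavy}
Let $w$ be lost for $C$.
\begin{enumerate}
\item There is $\ell\in Z_C$ whose view extends $w$ and has the following property. If $w'$ extends $w$, the word $w'(I,a)$ is a prefix of $\view_C(\ell)$, and $a'\in\Act(I)\setminus\{a\}$, then $w'(I,a')$ is lost and $\mu(w'(I,a'))\leq\mu(w)/2$.
\item There is $\ell\in Z_C$ whose view extends $w$ by a word in which at most $\log N$ letters $(I,a)$ satisfy $|\Act(I)|\geq2$.
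\end{enumerate}
\end{lemma}

\begin{proof}
Start with $w'=w$. If $w'=\view_C(\ell)$ for some $\ell\in Z_C$, return $\ell$. Otherwise take $I$ as in (L2) and replace $w'$ by one of the lost words $w'(I,a)$. This process stops, since lost words have bounded length. At each step $\sum_a\mu(w'(I,a))\leq\mu(w')\leq\mu(w)$. For the first statement, always choose $a$ to maximize $\mu(w'(I,a))$, so that every other action has at most half the weight of $w'$. For the second, choose $a$ to minimize it, so that $\mu$ is at least halved whenever $|\Act(I)|\geq2$. \qed
\end{proof}

For an $\tf$-instance and $\ell\in Z$, let $T(\ell)$ be the set of players who control a state with at least two actions on the path to $\ell$.

\begin{corollary}[Few choices]\label{cor:light}
A coalition with property \PF\ meets $T(\ell)$ for every $\ell\in Z$. A coalition $C$ without it satisfies $|C\cap T(\ell)|\leq\log N$ for some $\ell\in Z$.
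\end{corollary}

\begin{proof}
If $C\cap T(\ell)=\emptyset$, then the play to $\ell$ follows every strategy of $C$. The second statement is Lemma~\ref{lem:heavy}(2) for the empty word. \qed
\end{proof}

\subsection{The replay game}

An \emph{arena} is a game of perfect information in which a nonempty set of default actions is marked at each state of a player. Unless stated otherwise, all actions are default actions. The \emph{opponent} of $C$ makes Nature's moves and chooses default actions for the players outside $C$. We say that $C$ \emph{wins} the arena if it can force $\neg E$ against the opponent.

\begin{definition}[Replay]
The \emph{replay} $\cR(u)$ from a state $u$ of $\G$ has at most $\lfloor\log N\rfloor+1$ rounds. A token starts at $u$. A round that starts at $s$, which may be a leaf, runs as follows.
\begin{enumerate}
\item Nature chooses $\ell\in Z$ and a state $s'$ on the path to $\ell$ with $\dev(s')=\dev(s)$. The token moves to $s'$. We call $(s,s')$ a \emph{jump}.
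\item The token descends from $s'$. At states of Nature it moves towards $\ell$. At a state of a player, that player chooses the action, with default actions as in $\G$.
\item If the token leaves the path to $\ell$, the round ends at the state just entered. If it reaches $\ell$, the replay stops at an \emph{exit}.
\end{enumerate}
If Nature has no choice available in step~1, or the last round ends without an exit, the outcome is $\neg E$.
\end{definition}

We regard $\cR(u)$ as the tree of all histories of this procedure. In particular, each exit determines the list of jumps made before it. Further arenas will be attached at the exits. A coalition $C$ \emph{notices} the jump $(s,s')$ if $\view_C(s)\neq\view_C(s')$.

\begin{example}
In the replay of Example~\ref{ex:running}, Nature may keep the token at the root and choose the leaf at which the coin shows heads and the guess is tails. Player 2 now sees everything and leaves the path by guessing heads. In the next round, Nature jumps to the leaf at which the coin shows tails and the guess is heads. Player 2 does not notice this jump, but player 1 does.
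\end{example}

\begin{lemma}[Correctness of the replay]\label{lem:replay}
Let $\dev(u)\subseteq C$. If $u$ is safe for $C$, then $C$ can ensure that $\cR(u)$ reaches an exit only after a jump that $C$ notices. If $u$ is lost for $C$, then the opponent can force an exit without any jump that $C$ notices.
\end{lemma}

\begin{proof}
Let $u$ be safe. Until it notices a jump, $C$ keeps the token on safe states $s$ with $\dev(s)\subseteq C$. Unnoticed jumps and moves of the opponent change neither $\view_C$ nor $\dev$. At its own states, $C$ has a safe successor by (L2). A leaf $\ell\in Z$ with $\dev(\ell)\subseteq C$ is lost, so no exit occurs during this time.

Let $u$ be lost. The opponent ensures that each round starts at a lost state $s$ with $\dev(s)\subseteq C$. He takes $\ell$ from Lemma~\ref{lem:heavy}(1) for $w=\view_C(s)$ and a state $s'$ on the path to $\ell$ with view $w$. Both $\dev(s)$ and $\dev(s')$ are contained in $C$. They can therefore be read off from $w$, so they are equal. Hence the jump is allowed, and $C$ does not notice it. The players outside $C$ move towards $\ell$, which requires only default actions because $\ell\in Z_C$. If $C$ leaves the path, the next round starts at a lost state whose set $\dev$ is contained in $C$ and whose view has weight at most $\mu(w)/2$. This can happen at most $\lfloor\log N\rfloor$ times, so an exit is reached. \qed
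\end{proof}

\subsection{From the replay to responsibility}

It remains to reward a coalition for noticing a jump. A coalition may notice a jump that none of its members notices, because its view also records the order of their moves. However, pairs suffice. This is the projection lemma of trace theory \cite{CP85}, whose short proof we include.

\begin{lemma}[Pairs suffice]\label{lem:pairs}
A coalition $C$ notices a jump if and only if some $Q\subseteq C$ with $1\leq|Q|\leq2$ notices it.
\end{lemma}

\begin{proof}
For $Q\subseteq C$, the view of $C$ determines that of $Q$. Conversely, suppose that two views of $C$ differ. If one is a prefix of the other, the owner of the next letter notices the jump. Otherwise let $Q$ consist of the owners of the two letters at the first position where the views differ. \qed
\end{proof}

Asking all pairs in turn would produce an exponentially large tree. We instead let a few players select the pairs to be asked.

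\begin{definition}[Audit]
Given a list of jumps and a set $K$ of players, the \emph{audit} by $K$ is the following arena. If no coalition notices any of the jumps, the outcome is $E$. Otherwise the members of $K$ take turns. Each names a set $Q$ of one or two players that notices one of the jumps, and each member of $Q$ chooses whether to confirm. If all members of $Q$ confirm, the outcome is $\neg E$. If all turns pass without this happening, the outcome is $E$.
\end{definition}

If $C$ notices a jump and meets $K$, then $C$ wins the audit by Lemma~\ref{lem:pairs}. If $C$ notices no jump, then every set $Q$ that can be named has a member outside $C$, and the opponent forces $E$ by never confirming.

For the backward notions, the auditor will be the player who leaves the given play.

\begin{lemma}[Options]\label{lem:options}
Let $\cH_1,\dots,\cH_m$ be arenas and $i_1,\dots,i_m$ players. There is a $\tc$-instance of perfect information with $1+m+\sum_j|\cH_j|$ states in which $g(C)=1$ if and only if $C$ wins $\cH_j$ for some $j$ with $i_j\in C$. If all actions of the arenas are default actions, there is also such an $\tst$-instance.
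\end{lemma}

\begin{proof}
For $j=1,\dots,m$, player $i_j$ either enters $\cH_j$ or passes. If all pass, the outcome is $E$, and this is the given play. It contains no move of Nature. The given profile passes at these $m$ states and randomizes uniformly over the default actions inside the arenas. The claim for \PC\ is then immediate, and the claim for \PS\ follows from \eqref{eq:S}. \qed
\end{proof}

\begin{theorem}[Eliminating hidden information]\label{thm:upper}
Let $\ty\in\{\tf,\tst,\tc\}$. For every $\ty$-instance with $N$ states there is a $\ty$-instance of perfect information, possibly with moves of Nature, that has $N^{O(\log N)}$ states and the same responsible coalitions.
\end{theorem}

\begin{proof}
We begin with the backward notions and define a list of at most $N$ pairs $(i,u)$. For $\ty=\tc$, pair every player with the root. For $\ty=\tst$, take all pairs such that $i$ controls a state on $\rho$ with successor $u$. In both cases $\dev(u)=\emptyset$. By Lemma~\ref{lem:safe}, we have $g(C)=1$ if and only if some pair satisfies $i\in C$ and $u$ is safe for $C$. For $\ty=\tc$ this also uses that the empty coalition fails \PC, as the play $\rho$ shows.

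For each pair, attach the audit by $\{i\}$ to every exit of $\cR(u)$. By Lemma~\ref{lem:replay}, a coalition containing $i$ wins this arena if and only if $u$ is safe for it. Lemma~\ref{lem:options} gives the required instance.

Now let $\ty=\tf$. Play the replay from the root. At each exit, Nature chooses $\ell\in Z$ and $K\subseteq T(\ell)$ with $|K|\leq\log N$. The members of $T(\ell)\setminus K$ may, one after another, veto and end the game with $\neg E$. If none does, the audit by $K$ is played.

Suppose that $C$ has property \PF\ in $\G$. By Lemmas~\ref{lem:safe} and~\ref{lem:replay}, it can ensure that it has noticed a jump whenever an exit is reached. It meets $T(\ell)$ by Corollary~\ref{cor:light}. So either it can veto, or it meets $K$ and wins the audit. Suppose instead that $C$ fails \PF. The opponent forces an exit without a noticed jump, takes $\ell$ from Corollary~\ref{cor:light}, and chooses $K=C\cap T(\ell)$. No member of $C$ is offered a veto, and the opponent forces $E$ in the audit.

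It remains to count states. A round of the replay is a tree with $O(N^3)$ states, and a turn of the audit is a tree with $O(N^2)$ states. The choice of $\ell$ and $K$ together with the vetoes takes $N^{O(\log N)}$ states and occurs at most once on a play. Attaching trees to leaves at most multiplies their sizes, and a play contains $O(\log N)$ rounds and turns. \qed
\end{proof}

\begin{remark}\label{rem:dag}
If the substitute may be an acyclic graph, polynomial size suffices for forward responsibility. Directly after each jump, ask every set $Q$ of one or two players that notices it to confirm. End with $\neg E$ if all members of $Q$ do, and merge the other branches before asking the next set. Label the exits $E$. Correctness follows from Lemmas~\ref{lem:replay} and~\ref{lem:pairs}. A vertex only has to store the round, its leaf $\ell$, its jump, the token, and the progress of the questioning.
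\end{remark}

\section{A matching lower bound}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:upper} has the right order.

\subsection{Perfect information and communication}

Small instances of perfect information give short protocols. The proof is the usual balancing argument for formulas \cite{Spira71}.

\begin{lemma}[Depth under perfect information]\label{lem:depth}
If an instance of perfect information of any type has $N$ states and induces a non-constant function $g$, then $D(g)=O(\log N)$.
\end{lemma}

\begin{proof}
Replace each state with more than two actions by a binary tree of states with the same controller. Distributions are replaced by the corresponding conditional distributions, chosen arbitrarily where these are undefined. This at most doubles $N$ and does not change $g$.

For a coalition $C$, give the $\neg E$-leaves value $1$ and the $E$-leaves value $0$. A state controlled by $C$ receives the maximum of the values of its successors. Any other state receives the minimum over its \emph{admissible} successors. All successors are admissible, with the following exceptions. At states on $\rho$ in an $\tst$-instance, and at Nature's states on $\rho$ in a $\tc$-instance, only the successor on $\rho$ is admissible. At a player's state in a $\tc$-instance, only the successors under default actions are admissible. The root has value $g(C)$, where we use \eqref{eq:S} for $\tst$-instances.

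Let Alice hold $C$ and Bob hold $C'$ as in Theorem~\ref{thm:KW}. Call a state \emph{split} if it has value $1$ for $C$ and value $0$ for $C'$. The root is split, no leaf is split, and two bits suffice to test a state. If a split state has no split successor, then it must take the maximum for $C$ and the minimum for $C'$. Its controller therefore lies in $C\setminus C'$.

To find such a state, Alice and Bob maintain a connected part of the tree whose top state is split, such that no successor of one of its states is split unless it lies in the part. If the part has $m\geq2$ states, it contains a state $s$ below the top with between $m/3-1/2$ and $2m/3$ descendants in the part, counting $s$. They test $s$, keep only these descendants if $s$ is split, and discard them otherwise. After $O(\log N)$ tests a single state remains. \qed
\end{proof}

\subsection{A game with witnesses}

Fix $d\geq2$ and put $b=100d$. We write $e_1,e_2,\dots$ for the unit vectors and $\langle\cdot,\cdot\rangle$ for the standard bilinear form over $\FF$.

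\begin{definition}[The game $\G^d$]
The players are an \emph{operator}, a \emph{witness} $(j,\alpha)$ for all $1\leq j\leq d$ and $\alpha\in\FF^b$, and a \emph{guard} $[v,\gamma]$ for all $v\in\FF^b$ and $\gamma\in\FF^d$.
\begin{enumerate}
\item The operator either quits, with outcome $E$, or starts.
\item Nature chooses $v\in\FF^b$ uniformly.
\item For $j=1,\dots,d$, the witnesses $(j,\alpha)$ move in a fixed order. Each has a single action and observes only $\langle\alpha,v\rangle$. Then the operator chooses $\gamma_j\in\FF$, knowing only her own earlier choices.
\item The guard $[v,\gamma]$ chooses between $E$ and $\neg E$.
\end{enumerate}
\end{definition}

This game has perfect recall, a common clock, and one state of Nature. Its size lies between $2^b$ and $3+2^{b+d}(2^b+4)\leq2^{202d}$. Let $g_d$ be the function it induces as an $\tf$-instance.

Let $\rho$ be the play in which the operator quits, and let $\sigma$ be a pure profile in which she quits and every guard chooses $E$. Each of \PF, \PS, and \PC\ then says that $C$ contains the operator and can force $\neg E$ after starting. Hence all three instances induce $g_d$.

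\begin{lemma}[Reduction to triangular systems]\label{lem:reduction}
There is a protocol with $D(g_d)$ bits for the following task. Alice holds $A\in\FF^{b\times d}$ and Bob holds $B\in\FF^{b\times d}$. Whenever $M=A^{\top}B$ is strictly lower triangular, the transcript determines $(\Id+M)^{-1}e_1$.
\end{lemma}

\begin{proof}
Alice forms the coalition $C_A$ consisting of the operator, the $d$ witnesses $(j,Ae_j)$, and the guards $[v,\gamma]$ with $\gamma=e_1+A^{\top}v$. It learns the $j$th coordinate of $A^{\top}v$ before $\gamma_j$ is chosen. It can therefore steer every play to one of its guards, and $g_d(C_A)=1$.

Bob forms the coalition $C'_B$ consisting of the operator, the witnesses $(j,\alpha)$ with $\langle\alpha,Be_i\rangle=0$ for all $i\geq j$, and the guards $[v,\gamma]$ with $v\neq B\gamma$. For $\gamma\in\FF^d$, let $\rho_\gamma$ be the play in which the operator starts, Nature chooses $B\gamma$, the operator chooses $\gamma$, and the guard chooses $E$. This guard is not in $C'_B$. On $\rho_\gamma$, a witness $(j,\alpha)\in C'_B$ observes
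\[
\langle\alpha,B\gamma\rangle=\sum_{i<j}\gamma_i\langle\alpha,Be_i\rangle .
\]
So the view of $C'_B$ before the choice of $\gamma_j$ depends only on $\gamma_1,\dots,\gamma_{j-1}$. Given any strategy that starts, we can thus define $\gamma_1,\gamma_2,\dots$ successively so that $\rho_\gamma$ follows it. Hence $g_d(C'_B)=0$.

Alice and Bob run the protocol of Theorem~\ref{thm:KW} on $C_A$ and $C'_B$. If $M$ is strictly lower triangular, then $\langle Ae_j,Be_i\rangle=0$ for $i\geq j$, so all witnesses in $C_A$ belong to $C'_B$. The protocol must therefore return a guard $[v,\gamma]$ with $\gamma=e_1+A^{\top}v$ and $v=B\gamma$. This means $(\Id+M)\gamma=e_1$. \qed
\end{proof}

\subsection{Triangular systems need many queries}

A \emph{query} to an unknown matrix $L\in\FF^{d\times d}$ asks for $L\xi$ or for $\lambda^{\top}L$, where the vector $\xi$ or $\lambda$ may depend on earlier answers. Queries to $M$ and to $\Id+M$ carry the same information.

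\begin{lemma}[Query bound]\label{lem:query}
For $d\geq1$, a deterministic algorithm that finds $L^{-1}e_1$ for every lower unitriangular $L\in\FF^{d\times d}$ makes at least $d-1$ queries in the worst case.
\end{lemma}

\begin{proof}
We use induction, the case $d=1$ being trivial. For $d\geq2$ the output is not constant, so an optimal algorithm makes a first query. We may assume that its answer is not constant, so that $\xi\neq0$, respectively $\lambda\notin\{0,e_1\}$.

Let $L'$ be an unknown lower unitriangular matrix of order $d-1$. For $p\geq2$, obtain $L_p$ from $L'$ by inserting a $p$th row and column equal to those of $\Id$. Further put
\[
L_1=\begin{pmatrix}1&0\\ e_1&L'\end{pmatrix}.
\]
For every $p$, the vector $L_pe_p$ does not depend on $L'$, and deleting the $p$th coordinate of $L_p^{-1}e_1$ gives $(L')^{-1}e_1$. For $p\geq2$ we also have $e_p^{\top}L_p=e_p^{\top}$ and $L_p^{-1}e_p=e_p$.

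Suppose that the first query is $L\xi$, and let $p$ be the first nonzero coordinate of $\xi$. Let $P$ be $\Id$ with its $p$th column replaced by $\xi$, and put $L=L_pP^{-1}$. Then $L\xi=L_pe_p$ and $L^{-1}e_1=PL_p^{-1}e_1$.

Suppose that it is $\lambda^{\top}L$, and let $p\geq2$ be the last nonzero coordinate of $\lambda$. Let $P$ be $\Id$ with its $p$th row replaced by $\lambda^{\top}$, and put $L=P^{-1}L_p$. Then $\lambda^{\top}L=e_p^{\top}$ and $L^{-1}e_1=L_p^{-1}e_1+\lambda_1e_p$.

In both cases $L$ is lower unitriangular, the first answer is known in advance, and $L^{-1}e_1$ determines $(L')^{-1}e_1$. Each further query to $L$ can be answered with one query to $L'$. By induction, $d-2$ further queries are needed. \qed
\end{proof}

\subsection{From protocols to queries}

We turn a protocol into a query algorithm by the density method of \cite{GLMWZ16,GPW17}. As in \cite{CFKMP19}, we discard inputs of one party that could reveal too much about the other. Here subspaces take the place of sets of coordinates. All probabilities refer to uniform and independent elements of the sets in question.

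\begin{definition}[Density]
Let $\emptyset\neq\cA\subseteq\FF^{b\times d}$ and let $U\subseteq\FF^d$ be a subspace. The pair $(\cA,U)$ is \emph{$\delta$-dense} if all $A\in\cA$ have the same restriction $A|_U$, and for all subspaces $U'\supseteq U$ and linear maps $y\colon U'\to\FF^b$,
\[
\Pr_{A\in\cA}\bigl[A|_{U'}=y\bigr]\leq2^{-\delta b(\dim U'-\dim U)}.
\]
Two pairs $(\cA,U)$ and $(\cB,W)$ \emph{agree} with $M\in\FF^{d\times d}$ if $\langle A\lambda,B\xi\rangle=\lambda^{\top}M\xi$ holds for all $A\in\cA$ and $B\in\cB$ whenever $\lambda\in U$ or $\xi\in W$.
\end{definition}

\begin{lemma}[Conditioning]\label{lem:condition}
Let $(\cA,U)$ be $0.4$-dense and $(\cB,W)$ be $0.9$-dense. There is $\cA^*\subseteq\cA$ with $|\cA^*|\geq|\cA|/2$ and the following property. Suppose that the two pairs agree with $M$, that $A\in\cA^*$, and that $U'\supseteq U$ is a subspace of dimension $\dim U+k$. Then
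\[
\cB'=\{B\in\cB\mid \lambda^{\top}A^{\top}B=\lambda^{\top}M\text{ for all }\lambda\in U'\}
\]
satisfies $|\cB'|\geq2^{-dk-1}|\cB|$, and $(\cB',W)$ is $0.4$-dense.
\end{lemma}

\begin{proof}
Choose complements $U_0$ of $U$ and $W_0$ of $W$. For every subspace $W_1\subseteq W_0$, fix a complement $W_2$ of $W_1$ in $W_0$, and write $m=\dim W_1$. For a tensor $\Lambda=\sum_i\lambda_i\otimes\xi_i\in U_0\otimes W_2$ define
\begin{align*}
\chi_\Lambda(A,B)&=(-1)^{\sum_i\langle A\lambda_i,B\xi_i\rangle},\\
\beta(A,W_1,\Lambda)&=\max_y\bigl|\Ex_B\bigl[\mathbf{1}[B|_{W_1}=y]\,\chi_\Lambda(A,B)\bigr]\bigr|.
\end{align*}

We first bound $\beta$ for most $A$. Let $\Lambda$ have rank $r\geq1$. Write it with $r$ terms, so that the $\lambda_i$ are linearly independent and so are the $\xi_i$. Put $X=(A\lambda_i)_i$ and $Y=(B\xi_i)_i$, both in $\FF^{br}$, and $p_y(z)=\Pr[B|_{W_1}=y,\ Y=z]$. By density, $\Pr[X=x]\leq2^{-40dr}$ and $p_y(z)\leq2^{-90d(m+r)}$. Parseval's identity and $\sum_{y,z}p_y(z)=1$ give
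\begin{align*}
\Ex_A\bigl[\beta(A,W_1,\Lambda)^2\bigr]
&\leq2^{-40dr}\sum_y\sum_x\Bigl(\sum_zp_y(z)(-1)^{\langle x,z\rangle}\Bigr)^2\\
&=2^{60dr}\sum_{y,z}p_y(z)^2\;\leq\;2^{-30dr-90dm}.
\end{align*}
Let $\cA^*$ consist of those $A$ with $\beta(A,W_1,\Lambda)\leq2^{-10dr-43dm}$ for all $W_1$ and all $\Lambda\neq0$. By Markov's inequality, each of these conditions fails with probability at most $2^{-10dr-4dm}$. There are at most $2^{dm}$ subspaces of dimension $m$ and at most $2^{2dr}$ tensors of rank $r$. Hence
\[
\Pr[A\notin\cA^*]\leq\sum_{r\geq1,\,m\geq0}2^{-8dr-3dm}<\frac12 .
\]
Moreover, for $A\in\cA^*$ and every $W_1$,
\begin{equation}\label{eq:bias}
\sum_{\Lambda\neq0}\beta(A,W_1,\Lambda)\leq2^{-43dm}\sum_{r\geq1}2^{-8dr}\leq2^{-43dm-1}.
\end{equation}

Now let $M$, $A$, and $U'$ be given. The space $U_1=U'\cap U_0$ has dimension $k$. Put $h=\dim W_0$. Let $F(W_1)$ be the event that $\langle A\lambda,B\xi\rangle=\lambda^{\top}M\xi$ for all $\lambda\in U_1$ and $\xi\in W_2$. By orthogonality of characters, its indicator is
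\[
2^{-k(h-m)}\sum_{\Lambda\in U_1\otimes W_2}\pm\chi_\Lambda(A,B),
\]
where the signs do not depend on $B$ and the term for $\Lambda=0$ is $1$. So \eqref{eq:bias} yields
\begin{equation}\label{eq:close}
\Bigl|2^{k(h-m)}\Pr\bigl[B|_{W_1}=y,\ F(W_1)\bigr]-\Pr\bigl[B|_{W_1}=y\bigr]\Bigr|\leq2^{-43dm-1}.
\end{equation}
Since the pairs agree with $M$, the event $F(\{0\})$ is exactly $B\in\cB'$. Thus \eqref{eq:close} with $m=0$ gives $\Pr[B\in\cB']\geq2^{-kh-1}\geq2^{-dk-1}$. For $m\geq1$, the event $B\in\cB'$ implies $F(W_1)$, and therefore
\[
\Pr\bigl[B|_{W_1}=y\mid B\in\cB'\bigr]\leq2^{km+1}\bigl(2^{-90dm}+2^{-43dm-1}\bigr)\leq2^{-40dm},
\]
using $k\leq d$. Every subspace containing $W$ has the form $W\oplus W_1$, so $(\cB',W)$ is $0.4$-dense. \qed
\end{proof}

\begin{proposition}[Depth of $g_d$]\label{prop:depth}
We have $D(g_d)\geq\frac32d(d-1)$.
\end{proposition}

\begin{proof}
Pad the protocol of Lemma~\ref{lem:reduction} so that Alice and Bob alternately send one bit for exactly $2D(g_d)$ steps. We simulate it with queries to an unknown strictly lower triangular matrix $M$. We maintain a partial transcript and pairs $(\cA,U)$ and $(\cB,W)$ such that
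\begin{enumerate}
\item every input in $\cA\times\cB$ produces the partial transcript,
\item the pairs agree with $M$, and
\item the pair of the next speaker is $0.4$-dense and the other pair is $0.9$-dense.
\end{enumerate}
Initially $\cA=\cB=\FF^{b\times d}$ and $U=W=\{0\}$.

Suppose that Alice speaks next. Take $\cA^*$ from Lemma~\ref{lem:condition}, which does not depend on $M$. Append the bit that Alice sends for at least half of $\cA^*$, and let $\cA_1\subseteq\cA^*$ be the set of inputs for which she sends it. Choose a maximal subspace $U'\supseteq U$ for which there is a map $y$ with
\[
\Pr_{A\in\cA_1}\bigl[A|_{U'}=y\bigr]\geq2^{-90dk},\qquad k=\dim U'-\dim U .
\]
Such a subspace exists because $U$ qualifies. Put $\cA'=\{A\in\cA_1\mid A|_{U'}=y\}$. The pair $(\cA',U')$ is $0.9$-dense, since a violation would exhibit a larger subspace that qualifies.

Now query $\lambda^{\top}M$ for a basis of $U'$ modulo $U$. These $k$ queries determine the set $\cB'$ of Lemma~\ref{lem:condition}, which is the same for all $A\in\cA'$. The pairs $(\cA',U')$ and $(\cB',W)$ satisfy the three conditions with Bob as the next speaker. Bob's steps are symmetric and use queries $M\xi$.

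At the end, Lemma~\ref{lem:condition} with $U'=\FF^d$ shows that $\cA\times\cB$ contains an input with $A^{\top}B=M$. The transcript therefore determines $(\Id+M)^{-1}e_1$, and no further query is needed.

To count the queries, consider
\[
\Phi=b(d-\dim U)-\log|\cA|+b(d-\dim W)-\log|\cB| .
\]
It is initially zero. It is never negative, because the elements of $\cA$ agree on $U$ and those of $\cB$ agree on $W$. A step with $k$ queries increases $\Phi$ by at most
\[
-100dk+(2+90dk)+(dk+1)=3-9dk .
\]
The total number of queries is thus at most $6D(g_d)/(9d)$. By Lemma~\ref{lem:query}, it is at least $d-1$ for some $M$. \qed
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
There is $\varepsilon>0$ such that for each $\ty\in\{\tf,\tst,\tc\}$ and infinitely many $N$ there is a $\ty$-instance with $N$ states and the following property: every instance of perfect information, of any type, with the same responsible coalitions has at least $N^{\varepsilon\log N}$ states. The game of the $\ty$-instance has a common clock and one state of Nature, and some of its players have a single action.
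\end{theorem}

\begin{proof}
Take the $\ty$-instance on $\G^d$ that induces $g_d$. By Lemma~\ref{lem:depth} and Proposition~\ref{prop:depth}, an instance of perfect information that induces $g_d$ has $2^{\Omega(d^2)}$ states. The claim follows from $100d\leq\log|\G^d|\leq202d$. \qed
\end{proof}

\section{Allocations with small games}\label{sec:char}

We now prescribe the responsible coalitions and ask how large a game must be. Let $g$ be monotone and non-constant. Write $\size_\ty(g)$ for the least number of states of a $\ty$-instance that induces $g$, and $\size^*_\ty(g)\geq\size_\ty(g)$ for the least number under perfect information.

\begin{definition}[Blocking number]
A set of players is \emph{blocking} if it meets every $C$ with $g(C)=1$. The \emph{blocking number} $\kappa(g)$ is the least integer $k\geq1$ for which there are at most $2^k$ blocking sets such that every $C$ with $g(C)=0$ has at most $k$ members in one of them.
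\end{definition}

\begin{theorem}[Size of an allocation]\label{thm:char}
Let $g$ be monotone and non-constant, $D=D(g)$, and $\kappa=\kappa(g)$.
\begin{enumerate}
\item For $\ty\in\{\tst,\tc\}$, we have $\log\size_\ty(g)=\Omega(\sqrt D)$ and $\log\size^*_\ty(g)=\Theta(D+1)$.
\item We have $\log\size_\tf(g)=\Omega(\sqrt D+\kappa)$ and $\log\size^*_\tf(g)=O(\kappa(D+1))$.
\end{enumerate}
\end{theorem}

\begin{proof}
If an instance with $N$ states induces $g$, then $D=O(\log^2N)$ by Theorem~\ref{thm:upper} and Lemma~\ref{lem:depth}. Under perfect information, the lemma alone gives $D=O(\log N)$. For an $\tf$-instance, Corollary~\ref{cor:light} gives $\kappa\leq\lceil\log N\rceil$. This proves the lower bounds.

For the upper bounds, fix a formula of depth $D$ for $g$. Let $V$ be the set of players that occur in it, so $|V|\leq2^D$. For $i\in V$, let $\cH_i$ be the following arena with at most $2^{D+2}$ states. A token descends the formula. Player $i$ moves it at $\vee$-gates and Nature moves it at $\wedge$-gates. At a variable $[j\in C]$, player $j$ chooses between $E$ and $\neg E$. If $g(C)=1$ and $i\in C$, then $C$ wins by keeping the token on true subformulas. If $g(C)=0$, the opponent forces $E$ by keeping it on false ones. Since $V$ is blocking, Lemma~\ref{lem:options} applied to the arenas $\cH_i$ and players $i\in V$ proves the first statement.

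For the second, take blocking sets as in the definition of $\kappa$ and intersect them with $V$, which leaves them blocking. Nature chooses one of these sets $T$ and a subset $K\subseteq T$ with $|K|\leq\kappa$. The members of $T\setminus K$ may veto in turn. Then the arenas $\cH_i$ with $i\in K$ are played in succession, each attached to the $E$-leaves of the previous one. If $K=\emptyset$, the outcome without a veto is $E$. A coalition with $g(C)=1$ meets $T$, so it can veto or win one of these arenas. If $g(C)=0$, the opponent chooses $T$ with $|C\cap T|\leq\kappa$ and $K=C\cap T$, and forces $E$. The game has $2^{O(\kappa(D+1))}$ states. \qed
\end{proof}

Consequently, a sequence of such functions on $n$ players has backward instances of size quasi-polynomial in $n$ if and only if $D$ is polylogarithmic in $n$. It has forward instances of such size if and only if both $D$ and $\kappa$ are polylogarithmic. The next two examples show that the second condition is restrictive. They use the following estimate: if $X$ counts the heads in $m$ fair coin tosses, then $\Pr[X\leq k]\leq2^k\,\Ex[2^{-X}]=2^k(3/4)^m$.

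\begin{example}[Independent crews]
Let the responsible coalitions be $m$ disjoint pairs. Then $D=O(\log 2m)$, so polynomially many states suffice for the backward notions, even under perfect information. A blocking set contains a member of each pair. Form $C$ by choosing one member of each pair at random. Then $g(C)=0$, and a union bound over the blocking sets gives $1\leq4^\kappa(3/4)^m$. Hence every game with these forward responsible coalitions has $2^{\Omega(m)}$ states.
\end{example}

\begin{example}[Majority]
Let $n=2m+1$ and let the responsible coalitions be those of size $m+1$, as in the voting example of \cite{BFM21}. A blocking set has at least $m+1$ members, and a uniformly random coalition satisfies $g(C)=0$ with probability $1/2$. So $1/2\leq4^\kappa(3/4)^{m+1}$, and $\size_\tf(g)=2^{\Omega(n)}$. No choice of procedure, secrecy, or lotteries avoids an exponential tree. For the backward notions, polynomially many states suffice, because majority has monotone formulas of depth $O(\log n)$ \cite{Valiant84}.
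\end{example}

\section{Comparison to other approaches}\label{sec:comparison}

\subsection{Removing imperfect information}

On game graphs, imperfect information is classically removed by an exponential subset construction \cite{Reif84}. On trees with perfect recall, two-player zero-sum games can be solved in polynomial time \cite{KM92,Stengel96}, and this is how \cite{BFM21} decides whether a given coalition is responsible. Lemma~\ref{lem:safe} is a qualitative version of that method. Carminati et al.\ \cite{Carminati26} construct belief games for teams whose members cannot share their observations. In all of these works the division of the players into sides is fixed. Theorem~\ref{thm:upper} preserves less about each division, namely only whether $E$ can be avoided with certainty, but it does so for all divisions in one tree.

\subsection{Responsibility on graphs}

The notions of \cite{Mascle21,Baier24,BKL24} are defined through games of perfect information on transition systems. By Remark~\ref{rem:dag}, forward responsibility in the sense of \cite{BFM21} embeds with polynomial overhead into the framework of \cite{BKL24}, with Nature's states declared adversarial. Theorem~\ref{thm:lower} shows that merging branches is essential for such an embedding.

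\subsection{Monotone complexity}

Monotone depth bounds of order $\log^2N$ and beyond are known for other functions \cite{KW90,RM99}. To use such a bound for our question, one needs a function that is also induced by a small game tree. The game $\G^d$ achieves this through linearity: Nature has only $2^b$ choices, but they contain the vectors $B\gamma$ that defeat $C'_B$ for each of the $2^{bd}$ matrices $B$. The lifting theorem of \cite{CFKMP19} concerns gadgets on disjoint blocks of the input. It does not apply directly to $A^{\top}B$, whose entries share their inputs, which is why we carried out the simulation in full.

\section{Conclusion}

We have shown that hidden information makes game trees more succinct as descriptions of responsible coalitions, and that the worst-case cost of removing it is $N^{\Theta(\log N)}$ for each of the three notions. Two questions remain open. Our lower bound uses players who observe but have no choice, and we do not know the cost if every player has at least two actions at each of her states. The lower bound also concerns the responsible coalitions, and we do not know whether the responsibility values alone can always be reproduced in polynomial size.

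\end{document}
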